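# Regularization Paths Reveal Data Silos: A Sharp Reconstruction Threshold for Adaptive Distributed Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that cannot pool their data must collaborate through messages. Adaptive distributed kernel ridge regression (AdaDKRR) exchanges the coefficients of $n$ public basis functions at $L$ regularization parameters and treats them as non-sensitive. We determine when these coefficients identify the training data. Consider the Gaussian kernel on $\mathbb R^d$, generic centers, and $N$ generic samples. Apart from excluding very small silos and grids, we prove that every input and every label is uniquely determined if $n\ge d+1$ and $nL>N(d+1)$. If $n\le d$ or $nL<N(d+1)$, a continuum of data sets gives the same coefficients. Thus $d+1$ basis functions can expose a data set of any size, whereas previous reconstruction theorems require more than $N(d+1)$ query points. The threshold also holds when only the average over all silos is released, and this average then reveals which samples share a silo. These results concern exact coefficients. We show that with few basis functions, worst-case recovery requires exponentially small rounding errors.

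## 1. Introduction

Hospitals, banks and online platforms often hold data on the same prediction problem but cannot share them. Distributed learning lets each of these data silos fit its own estimator and then averages the results. Distributed kernel ridge regression (DKRR) attains optimal learning rates in this way (Zhang et al., 2015; Lin et al., 2017), provided that its regularization parameter is tuned to the average and not to the local estimators.

Wang et al. (2023) introduced AdaDKRR to carry out this tuning. Each local machine approximates its estimator in a public basis of $n$ kernel functions, once for each of $L$ candidate parameters. The resulting $n\times L$ matrices are averaged, and the average is broadcast to all machines for validation. Lin (2024) combined a similar protocol with the Lepskii principle. Both papers regard the coefficients as non-sensitive, because the basis does not depend on the data.

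For one parameter and a small basis this is plausible, since a few numbers cannot encode many samples. Tuning, however, releases a whole regularization path. This leads to the following problem.

**Problem 1.** *How many public basis functions and candidate parameters can be used before the coefficient matrix determines the training data? Does averaging over the silos prevent this?*

Our starting point is that each coefficient is a rational function of the regularization parameter, with one pole per sample. A longer grid reveals more poles and residues, and so can substitute for a larger basis. Averaging does not merge the poles of different silos. Our contributions are as follows.

• *Methodology:* We combine a rank computation with Ax's theorem on the transcendence of exponentials. This shows that any second data set with the same coefficients has inputs that are polynomials in the true inputs. Global uniqueness then follows with only one more equation than unknowns.

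• *Theoretical assessments:* We locate the threshold at $n\ge d+1$ and $nL=N(d+1)$, for both the individual and the averaged matrix. If $L>N$, the result holds for every set of centers not contained in a hyperplane, so it covers deterministic low-discrepancy points.

• *Practical scope:* We prove that recovery is stable at almost every data set, but exponentially ill-conditioned in the worst case when $n$ is small. We also evaluate the threshold at the parameters used by Wang et al. (2023).

Section 2 discusses the difficulties and earlier work. Section 3 defines the message and a decoder, and Section 4 states the theorems. Section 5 evaluates the threshold, and Section 6 concludes. The proofs are in the Appendix.

## 2. Challenges, Our Approach, and Related Work

Let $K(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Any known width reduces to this one by scaling. Machine $j\in\{1,\dots,m\}$ has a training set $D_j$ of size $N_j$ and computes
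$$
f_{D_j,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{N_j}\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.
$$
Put $N=\sum_jN_j$ and $p=N(d+1)$. We regard $D=(D_1,\dots,D_m)$ as a point of $\mathbb R^p$.

### 2.1 Challenges and road map for reconstruction

Counting equations does not settle Problem 1. With $d$ centers there are infinitely many equations as $L$ grows, but they never determine the data. The complete path has at most $N(d+1)-1$ degrees of freedom, because the trace of a Gaussian kernel matrix is known in advance.

The usual proof of identifiability also fails. It draws the query points at random and shows that each one reduces the dimension of the set of competing data (Sontag, 2002; Barzilai et al., 2025). Our $n$ centers have only $nd$ coordinates, which may be far fewer than the number of unknowns. Moreover, AdaDKRR multiplies the path by a matrix that itself depends on the private inputs.

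We use genericity of the data instead, in three steps. First, we show that the Jacobian of the message is injective, and remains so after adding certain extra columns. Second, Ax's theorem converts these extra columns into polynomial formulas for any competing inputs. Third, a spectral argument shows that such a polynomial map can only relabel the samples.

### 2.2 Related work

The closest result is due to Barzilai et al. (2025). They prove that one kernel predictor determines its $N$ training inputs from more than $N(d+2)$ random queries, and note that more than $N(d+1)$ suffice for analytic kernels. They suggest, without proof, that several outputs per query should reduce the number of queries proportionally. We prove such a reduction for outputs along a regularization path and show that it stops at $d+1$ points. Their theorem covers many kernels and every nondegenerate data set, while ours covers the Gaussian kernel and almost every data set.

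Iurada et al. (2025) study reconstruction from the feature span when the number of random features is much larger than $Nd$. Damiani et al. (2024) discuss the risk of releasing individual sample-to-landmark distances, which AdaDKRR does not release. Secure aggregation (Bonawitz et al., 2017) hides individual messages but reveals their sum, which is the object studied here. We know of no previous threshold for reconstruction from a kernel regularization path.

Several tools come from elsewhere. Our use of derivations follows Ax (1971) and Kirby (2010). Améndola and Rodriguez (2026) recently applied Ax's theorem to the modes of Gaussian mixtures. Deducing global uniqueness from redundant first-order constraints is familiar in rigidity theory (Connelly, 2005). We also use a standard similarity argument from realization theory (see Mayo and Antoulas, 2007), a relabeling argument in the style of Whitney (1932) and Boutin and Kemper (2004), and a Zolotarev-type rational approximation (see Beckermann and Townsend, 2017).

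## 3. The AdaDKRR Message and Its Decoder

Fix distinct centers $\Xi=\{\xi_k\}_{k=1}^n$, distinct positive parameters $\Lambda=\{\lambda_\ell\}_{\ell=1}^L$, and $\mu>0$. These and the sizes $N_j$ are public. Machine $j$ computes the coefficient vector $\vec a_j(\lambda)\in\mathbb R^n$ of
$$
\arg\min_{f\in\operatorname{span}\{K(\xi_k,\cdot)\}}\Big\{\frac1s\sum_{i=1}^s\big(f(x_i^*)-f_{D_j,\lambda}(x_i^*)\big)^2+\mu\|f\|_K^2\Big\}.\tag{1}
$$
Wang et al. (2023) propose two choices of the points $x_i^*$: (i) the machine's own inputs, which they adopt, and (ii) the centers. Our results hold for both.

Let $K_j$ be the kernel matrix of the inputs in $D_j$, and let $C$ be that of $\Xi$. Let $B_j$ be the $N_j\times n$ kernel matrix between them, and $y_{D_j}$ the label vector. The two choices give
$$
\begin{aligned}
\text{(i)}\quad\vec a_j(\lambda)&=(B_j^TB_j+\mu N_jC)^{-1}B_j^TK_j(K_j+N_j\lambda I)^{-1}y_{D_j},\\
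\text{(ii)}\quad\vec a_j(\lambda)&=(C+\mu nI)^{-1}B_j^T(K_j+N_j\lambda I)^{-1}y_{D_j}.
\end{aligned}\tag{2}
$$
The broadcast message is
$$
\mathcal M(D)=\Big(\sum_{j=1}^m\frac{N_j}N\,\vec a_j(\lambda_\ell)\Big)_{\ell=1}^L\in\mathbb R^{n\times L}.
$$
The case $m=1$ is the message sent by a single machine. We write $f^{global}_{D,\lambda}$ for the function whose coefficients form the column indexed by $\lambda$.

Write $D'\sim D$ if $D'$ is obtained by reordering samples within machines and permuting machines of equal size. These operations preserve $\mathcal M$. We say that the message **determines** $D$ if every $D'\in\mathbb R^p$ with $\mathcal M(D')=\mathcal M(D)$ satisfies $D'\sim D$. Any recipient of the message can run the following decoder.

**Algorithm 1: Reconstruction from the coefficient matrix**

*Input:* an observed message $\widetilde{\mathcal M}$ and a compact set $\mathcal D\subset\mathbb R^p$ known to contain $D$.

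1. Form the map $\mathcal M$ from the public quantities.
2. Find $\widehat D\in\arg\min_{D'\in\mathcal D}\|\mathcal M(D')-\widetilde{\mathcal M}\|_F$.

*Output:* $\widehat D$.

Step 2 is nonconvex, and we make no claim about its running time.

## 4. Theoretical Verifications

"Almost every" refers to Lebesgue measure. In particular, the conclusions hold with probability one for independent samples whose inputs and labels have a joint density. The distributions may differ between machines.

**Assumption 1.** Each $N_j\ge3$. Moreover, $L\ge2$ if $m=1$, and $L\ge6$ if $m\ge2$.

### 4.1 The reconstruction threshold

We begin with long grids and arbitrary centers.

**Theorem 1.** *Under Assumption 1, if $L>N$ and $\Xi$ is not contained in a hyperplane, then the message determines almost every $D$.*

The condition on $\Xi$ is necessary, since reflecting all inputs in a hyperplane containing $\Xi$ preserves the message. It can be met with $n=d+1$, whatever the sample size. Wang et al. (2023) suggest a grid whose length is comparable to the total number of training and validation samples. A grid of exactly that length has $L>N$, and one broadcast then determines all the training sets.

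The next theorem gives the trade-off between $n$ and $L$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $n\ge d+1$ and $nL>N(d+1)$, then for almost every $\Xi$ the message determines almost every $D$.*

*(b) If $n\ge d+1$ and $nL=N(d+1)$, then for almost every $\Xi$ and $D$, the data sets with message $\mathcal M(D)$ form a discrete set.*

*(c) If $n\le d$ or $nL<N(d+1)$, then for every $\Xi$, almost every $D$ lies on a smooth manifold of positive dimension on which $\mathcal M$ is constant.*

No genericity of $\Lambda$ is needed. The critical number of centers is $(d+1)\max\{1,N/L\}$, which improves on the single-predictor count by the factor $\min\{L,N\}$. Secure aggregation changes the threshold only by replacing $N_j$ with $N$. Part (c) rules out exact recovery of the whole data set, but it is not a privacy guarantee.

### 4.2 The role of numerical precision

Above the threshold, small errors in the message cause small errors in the reconstruction.

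**Corollary 3.** *In the setting of Theorem 1 or Theorem 2(a), for almost every $D\in\mathcal D$ there is a finite constant $C_D$ such that Algorithm 1 satisfies*
$$
\min_{D'\sim D}\|\widehat D-D'\|\le C_D\|\widetilde{\mathcal M}-\mathcal M(D)\|_F\qquad\text{for every }\widetilde{\mathcal M}.
$$

The constant also depends on the public quantities and on $\mathcal D$. The following theorem shows that the inverse problem can be very badly conditioned.

**Theorem 4.** *Let $\Lambda\subset[\lambda_0,2^G\lambda_0]$ for an integer $G\ge1$, and put $q=\lfloor(Nd-1)/(nG)\rfloor$. For any inputs $X\in\mathbb R^{Nd}$, labels $y\in[-M,M]^N$ and $\eta>0$, there is $U\in\mathbb R^{Nd}$ with $\|U\|_\infty=\eta$ such that $D_\pm=(X\pm U,y)$ satisfy*
$$
\big\|f^{global}_{D_+,\lambda}-f^{global}_{D_-,\lambda}\big\|_K\le\frac{2M\,3^{-q}}{\sqrt{\lambda\mu}}\qquad\text{for all }\lambda\in\Lambda.
$$

For a fixed basis and parameter range, the number of digits needed for worst-case recovery therefore grows at least linearly in $N$. The theorem gives no obstruction when $nG\ge Nd$.

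## 5. The Threshold in an Experimental Setting

We ran no experiments. The table evaluates Theorem 2(a) for the ten-dimensional simulation of Wang et al. (2023). That simulation uses uniform inputs, Gaussian noise, and the grid $3^{-t}\ge10^{-10}$, $t=0,1,\dots$, so $L=21$. The entries are the largest covered sample sizes for random centers and one kernel width.

| Centers $n$ | One predictor: $n>11N$ | Whole path: $21n>11N$ |
|---|---|---|
| 50 | 4 | 95 |
| 100 | 9 | 190 |
| 500 | 45 | 954 |
| 1000 | 90 | 1909 |

Those authors also set $n$ equal to the number of samples per machine. With evenly split data, this choice puts every individual message in that simulation above the threshold.

## 6. Conclusion

A public basis does not by itself protect the data in AdaDKRR. Once there are $d+1$ generic centers, the exact message determines generic data as soon as it has more entries than the data have coordinates, even after averaging. We have not settled uniqueness in the equality case of Theorem 2(b), efficient decoding, discrete data, or other kernels.

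## References

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

D. Barzilai, Y. Margalit, E. Gronich, G. Yehudai, M. Galun, and R. Basri. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019, 2025.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.

M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.*, 32, 2004.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33, 2005.

C. Damiani, Y. Rodina, and S. Decherchi. A hybrid federated kernel regularized least squares algorithm. arXiv:2407.17228, 2024.

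L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.*, 42, 2010.

S.-B. Lin. Lepskii principle for distributed kernel ridge regression. arXiv:2409.05070, 2024.

S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 18, 2017.

A. J. Mayo and A. C. Antoulas. A framework for the solution of the generalized realization problem. *Linear Algebra Appl.*, 425, 2007.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.

D. Wang, X. Liu, S.-B. Lin, and D.-X. Zhou. Adaptive distributed kernel ridge regression: a feasible distributed learning scheme for data silos. arXiv:2309.04236, 2023.

H. Whitney. Congruent graphs and the connectivity of graphs. *Amer. J. Math.*, 54, 1932.

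Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *JMLR*, 16, 2015.

## Appendix A: A Normal Form of the Message

Number all samples $1,\dots,N$ and write $D=(X,y)$. Let $\mathbb K=\operatorname{diag}(K_1/N_1,\dots,K_m/N_m)$, and let $B$ be the $N\times n$ matrix obtained by stacking the $B_j$. For the two choices in (2), put
$$
\begin{aligned}
\text{(i)}\quad&\Gamma_j=B_j^TB_j(\mu N_jC)^{-1},&&v=\mathbb Ky,&&H=(\mu NC)^{-1};\\
\text{(ii)}\quad&\Gamma_j=0,&&v=y,&&H=N^{-1}(C+\mu nI)^{-1}.
\end{aligned}
$$
Then the $\ell$-th column of $\mathcal M(D)$ is $HO_\ell v$, where
$$
O_\ell=A(\mathbb K+\lambda_\ell I)^{-1},\qquad A=\big[(I+\Gamma_1)^{-1}B_1^T,\ \dots,\ (I+\Gamma_m)^{-1}B_m^T\big].\tag{3}
$$
We omit $H$, which is public and invertible. The map $\mathcal M$ is analytic on $\mathbb R^p$. Where the inputs are distinct, $\mathbb K$ is invertible and we use $(X,v)$ as coordinates.

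The message depends on $X$ only through the exponentials of
$$
z_{ii'}=-\tfrac12\|x_i-x_{i'}\|^2,\qquad z_{i;k}=-\tfrac12\|x_i-\xi_k\|^2,
$$
where $\{i,i'\}$ ranges over pairs of samples in the same machine. Collect these in a vector $z=z(X)\in\mathbb R^E$. The message is a rational function of $(e^z,v)$.

For $c\in\mathbb R^E$, define the **augmented Jacobian** $J_c(D)$ as follows. It maps $(u,\dot v,\theta)\in\mathbb R^{Nd}\times\mathbb R^N\times\mathbb R$ to the first-order change of this rational function when $v$ changes by $\dot v$ and $z$ changes by
$$
\dot z_{ii'}=\theta c_{ii'}-(x_i-x_{i'})\cdot(u_i-u_{i'}),\qquad
\dot z_{i;k}=\theta c_{i;k}+(\xi_k-x_i)\cdot u_i.\tag{4}
$$
Its restriction to $\theta=0$ is the ordinary Jacobian $J(D)$.

## Appendix B: Proofs

We compute ranks in B.1, apply Ax's theorem in B.2, and exclude polynomial alternatives in B.3. The results of Section 4 follow in B.4 and B.5. We use the following classical fact.

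**(E)** Exponentials of polynomials that are pairwise distinct modulo constants are linearly independent over the polynomials.

### B.1 Rank of the augmented Jacobian

Given a set $S_*$ of centers, call $c$ **uneven** if $c_{i;k}\ne c_{i;l}$ for some sample $i$ and some $k,l\in S_*$.

**Proposition 5.** *In the setting of Theorem 1, and for almost every $\Xi$ in that of Theorem 2(a), there is a set $S_*$ of centers affinely spanning $\mathbb R^d$ such that, for almost every $D$:*

- *(R1) $J(D)$ is injective;*
- *(R2) $J_c(D)$ is injective for every uneven $c\in\mathbb Q^E$;*
- *(R3) the matrix obtained by stacking $O_1,\dots,O_{L-1}$ is injective.*

*In the setting of Theorem 2(b), (R1) holds for almost every $\Xi$ and $D$.*

We first study the **free model**
$$
F=\big(B^T(\mathbb K+\lambda_\ell I)^{-1}v\big)_{\ell=1}^L.
$$
Here $X$, $\Xi$, $v$, the entries of $B$, and the off-diagonal entries of the symmetric matrices $K_j$ are independent real variables. Define $J_c^0$ and $J^0$ by (4), with $\dot K_{ii'}=K_{ii'}\dot z_{ii'}$ and $\dot B_{ik}=B_{ik}\dot z_{i;k}$. Their entries are rational in the variables, so injectivity at one point implies generic injectivity.

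We shall use the following **block choice** of $\mathbb K$. Split each machine's samples into pairs and triples, allowing at most one singleton overall. In $K_j$, set entries between different blocks to zero. Give a pair the off-diagonal entry $\kappa$, and a triple the entries $\kappa,2\kappa,3\kappa$, with a separate small generic $\kappa>0$ for each block.

No eigenvector of a block has a zero entry. For a triple, a zero entry would force the other two to be proportional to $(1,\pm1)$, and hence two off-diagonal entries to have equal modulus. Each block therefore has simple spectrum. The off-diagonal parts of pairs and triples are nonsingular, so all their eigenvalues move with $\kappa$. Thus $\mathbb K$ has distinct positive eigenvalues $\sigma_1,\dots,\sigma_N$. By Cauchy's determinant formula, any $L$ or fewer of the vectors
$$
\gamma_\nu=\big((\sigma_\nu+\lambda_\ell)^{-1}\big)_{\ell=1}^L
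$$
are independent.

**Lemma 6.** *Take a block choice with blocks of size at most $L$, and put all $x_i=0$. Suppose that each sample $i$ is assigned a set $S_i$ of $d+1$ centers such that:*

1. *these centers are affinely independent, and any $d$ of them are linearly independent;*
2. *the sets assigned within a block have a common element;*
3. *each center lies in at most $L$ sets.*

*Then $J^0$ is injective for some $B,v$.*

*Suppose further that a center $k_0\notin S_{i_0}$ lies in fewer than $L$ sets, that all $c_{ii'}=0$, and that $c_{i_0;k}$ is not an affine function of $\xi_k$ on $S_{i_0}\cup\{k_0\}$. Then $J_c^0$ is injective for some $B,v$.*

**Proof.** We prove the second assertion. For the first, omit $\theta$ and the entry $(i_0,k_0)$ below.

Let $\alpha_i,\beta_i\in\mathbb R^L$ collect the $i$-th entries of $(\mathbb K+\lambda_\ell I)^{-1}v$ and $(\mathbb K+\lambda_\ell I)^{-1}\dot v$. If $V$ is the orthogonal eigenvector matrix, then $\alpha_i=\sum_\nu V_{i\nu}(V^Tv)_\nu\gamma_\nu$. By the Cauchy–Binet formula, any $r\le L$ of these vectors have a leading $r\times r$ minor that is a nonzero polynomial in $V^Tv$. Fix a generic $v$, so that any $L$ or fewer $\alpha_i$ are independent.

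In each block choose a sample $h$, taking $h=i_0$ in the block of $i_0$, and a common center $k_h$. No eigenvector of the block vanishes at $h$. Hence the restriction of $\dot v$ to the block is in linear bijection with the coefficients $(s,(t_i))$ in
$$
\beta_h=s\alpha_h+\sum_{i\ne h}t_i\alpha_i,
$$
where the sum is over the block. The choice $\dot v=sv$ corresponds to $t=0$. Therefore $\beta_i-s\alpha_i$ is a linear function of $t$ for every $i$ in the block.

Set $B_{hk_h}=1$, and $B_{ik}=\varepsilon$ for $i$ in the block and $k\in S_i\setminus\{k_h\}$. Also set $B_{i_0k_0}=\varepsilon$, and let all other entries be zero. Define
$$
w_{ik}=B_{ik}(\theta c_{i;k}+\xi_k\cdot u_i+s)\quad\text{if }B_{ik}\ne0,\qquad w_{ik_h}=t_i\quad\text{if }i\ne h,
$$
with $s$ and $h$ taken from the block of $i$.

For $\varepsilon\ne0$, the map $(u,\dot v,\theta)\mapsto w$ is injective. Indeed, if $w=0$, the hypothesis on $i_0$ gives $\theta=0$. Affine independence then gives $u_h=0$ and $s=0$, linear independence gives the remaining $u_i=0$, and $t=0$ by definition.

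Since $\dot{\mathbb K}=0$, row $k$ of $\dot F$ is
$$
\sum_iB_{ik}\big[(\theta c_{i;k}+\xi_k\cdot u_i)\alpha_i+\beta_i\big]
=\sum_iw_{ik}\alpha_i+\varepsilon\cdot(\text{a fixed linear function of }t).
$$
The last sum has at most $L$ terms. Hence the map $w\mapsto\dot F$ given by the right side is injective at $\varepsilon=0$, and so for small $\varepsilon$. ∎

The proof applies unchanged to any union of blocks. We next treat long and short grids separately.

**Lemma 7.** *Let $L>N$, and let $\Xi=S_*$ consist of $d+1$ fixed affinely independent points. For every uneven $c$, the map $J_c^0$ is injective for some values of the other variables.*

**Proof.** Suppose $c_{i;k}\ne c_{i;l}$, and let $i',i''$ be two other samples in the same machine $j$. Two consecutive terms of $c_{i;k},c_{i';l},c_{i'';k},c_{i;l}$ differ. After relabeling, samples $1,2$ belong to machine $j$ and $c_{1;1}\ne c_{2;2}$.

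Take a block choice in which $\{1,2\}$ is a block, with entry $\kappa$. Translate the centroid of $\Xi$ to the origin, and apply Lemma 6 to the other blocks with $S_i=S_*$. Multiply their entries of $v$ by $\varepsilon$ and their variables $u_i$ by $1/\varepsilon$. As $\varepsilon\to0$, the effect of $\theta$ on these blocks disappears. It suffices to prove that the limiting map is injective.

For the pair, put $x_1=\xi_1$, $x_2=\xi_2$ and $(v_1,v_2)=(1,0)$. Choose its rows $b_1,b_2$ of $B$ with nonzero entries and generic ratios $\rho_k=B_{2k}/B_{1k}$. Its contribution to $F$ is
$$
\sum_\pm\frac{r_\pm}{(1\pm\kappa)/N_j+\lambda},\qquad r_\pm=\tfrac12(v_1\pm v_2)(b_1\pm b_2).
$$

Suppose $\dot F=0$. The other blocks contribute only simple poles in $\lambda$. Apply a linear functional that kills $r_-$ but not $r_+$. The result is a rational function with denominator of degree $N+1$ and numerator of degree at most $N$. It has $L>N$ zeros, so it vanishes identically. Its double pole gives $\dot\kappa=0$.

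Now $\dot F$ has at most $N$ simple poles, so all its residues vanish. By Lemma 6, all variables of the other blocks are zero. With $s=-\dot v_1$ and $t=-\dot v_2$, the equations $\dot r_\pm=0$ become $\dot b_1=sb_1+tb_2$ and $\dot b_2=tb_1+sb_2$. That is,
$$
\theta c_{1;k}+(\xi_k-\xi_1)\cdot u_1=s+t\rho_k,\qquad
\theta c_{2;k}+(\xi_k-\xi_2)\cdot u_2=s+t/\rho_k.\tag{5}
$$
Also, $\dot\kappa=0$ gives $(\xi_1-\xi_2)\cdot(u_1-u_2)=\theta c_{12}$. Using (5) at $k=1,2$, we obtain
$$
\theta\begin{pmatrix}c_{1;1}\\c_{2;2}\\c_{1;2}+c_{2;1}-c_{12}\end{pmatrix}
=s\begin{pmatrix}1\\1\\2\end{pmatrix}
+t\begin{pmatrix}\rho_1\\1/\rho_2\\\rho_2+1/\rho_1\end{pmatrix}.
$$
The first two vectors are independent because $c_{1;1}\ne c_{2;2}$. The entries of the third are linearly independent functions of $(\rho_1,\rho_2)$, so generically it lies outside their span. Thus $\theta=s=t=0$, and (5) gives $u_1=u_2=0$. ∎

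**Lemma 8.** *Let $L\le N$ and $nL\ge p$, and let $S_*$ contain all centers. Then $J^0$ is injective for some values of the variables, including $\Xi$. If $nL>p$, the same holds for $J_c^0$ for every uneven $c$.*

**Proof.** For $m=1$, use pairs and at most one singleton. For $m\ge2$, use pairs and triples. Number the samples so that blocks are consecutive. Put $n_0=\lceil p/L\rceil$, so that $d+1\le n_0\le n$, and define
$$
S_i=\{\lfloor in_0/N\rfloor+1,\ \dots,\ \lfloor in_0/N\rfloor+d+1\}\pmod{n_0}.
$$
The sets containing a given center correspond to the integers in a half-open interval of length $N(d+1)/n_0\le L$. There are thus at most $L$ of them.

Since $L\ge2$, we have $n_0\le Nd$, so any two consecutive sets intersect. If $6\le L\le N$, then $2n_0<N(d+1)/3+2\le Nd$, so any three consecutive sets have a common element. Both statements survive a cyclic shift of the index. Lemma 6, with generic $\Xi$, proves the first assertion.

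Now let $nL>p$. Let $\mathcal C$ be the set of $c$ for which $J_c^0$ is never injective. Equivalently, its $\theta$-column, which is linear in $c$, lies in the range of $J^0$ wherever $J^0$ is injective. Thus $\mathcal C$ is a linear space, and it is invariant under permutations of the centers.

Suppose that $c\in\mathcal C$ and $c_{i_0;k}\ne c_{i_0;l}$. Subtract the image of $c$ under the transposition of $k$ and $l$. This gives $c'\in\mathcal C$ with all $c'_{ii'}=0$, and with $c'_{i_0;\cdot}$ nonzero exactly at $k$ and $l$.

Because $nL>p$, some center $k_0$ lies in fewer than $L\le N$ sets. Shift the sets cyclically so that $k_0\notin S_{i_0}$. Then relabel the centers so that $k=k_0$ and $l\in S_{i_0}$. The affine interpolant of $c'_{i_0;\cdot}$ on $S_{i_0}$ is nonconstant, so it misses the value $c'_{i_0;k_0}$ for generic $\xi_{k_0}$. Lemma 6 now contradicts $c'\in\mathcal C$. ∎

To return to the actual message, let $\mathcal Z$ be the set of $\zeta\in\mathbb R^E$ such that
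$$
\sum_kr_k\big(\zeta_{i;k}+\tfrac12\|\xi_k\|^2\big)=0
$$
for every $i$ and every $r\in\mathbb Q^n$ with $\sum_kr_k=0$ and $\sum_kr_k\xi_k=0$.

**Lemma 9.** *If a polynomial $Q$ satisfies $Q(X,v,e^{z(X)})=0$ identically, then $Q(X,v,e^\zeta)=0$ for all $X,v$ and $\zeta\in\mathcal Z$.*

**Proof.** Group the monomials $e^{r\cdot z(X)}$ according to their exponents modulo constants. By (E), each group vanishes separately.

Suppose that $r\cdot z(X)$ is constant for an integer vector $r$. The coefficients of $x_i\cdot x_{i'}$, $\|x_i\|^2$ and $x_i$ give, in turn, $r_{ii'}=0$, $\sum_kr_{i;k}=0$ and $\sum_kr_{i;k}\xi_k=0$. Hence $r\cdot\zeta$ equals the same constant on $\mathcal Z$. The ratios of monomials within each group are therefore unchanged when $z(X)$ is replaced by $\zeta$. ∎

**Proof of Proposition 5.** If $L>N$, let $S_*$ consist of $d+1$ affinely independent centers. If $L\le N$, let $S_*$ contain all centers. In the latter case, discard the null set of $\Xi$ that lie in a hyperplane or satisfy a nontrivial rational affine relation. Since $\mathbb Q^E$ is countable, we may also assume that Lemma 8 holds at this fixed $\Xi$ for all relevant rational $c$.

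In both cases the free model, restricted to the rows in $S_*$, generically satisfies the asserted conditions among (R1) and (R2). It also satisfies (R3). Indeed, $|S_*|(L-1)\ge N$: this is clear if $L>N$, and otherwise $n(L-1)\ge nL/2\ge N$. Take a block choice and let $B^T$ send the eigenvectors of $\mathbb K$ to coordinate vectors, using each at most $L-1$ times. Cauchy's determinant formula gives (R3).

Suppose that one of these matrices for the actual message is noninjective on a set of positive measure. Its maximal minors are rational in $(X,v,e^z)$. Their denominators are products of $\det(\mathbb K+\lambda_\ell I)$ and $\det(B_j^TB_j+\mu N_jC)$. By analyticity and Lemma 9, the matrix remains noninjective, wherever defined, when $z$ is replaced by any $\zeta\in\mathcal Z$.

The set $\mathcal Z$ is invariant under $B\mapsto\varepsilon B$ for $\varepsilon>0$. Under this scaling, $\Gamma_j$ and its variation are $O(\varepsilon^2)$. Divide the matrix by $\varepsilon$ and let $\varepsilon\to0$. The corresponding free matrix is then noninjective on $\mathcal Z$, and so is its restriction to the rows in $S_*$.

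The centers in $S_*$ have no rational affine relation. Hence the coordinates $\zeta_{ii'}$ and $\zeta_{i;k}$, $k\in S_*$, take arbitrary values on $\mathcal Z$. The restricted free matrix is thus noninjective on an open set of its variables, a contradiction. ∎

### B.2 Alternative inputs are polynomial

Let $\Omega$ be the open set of data with distinct inputs and injective Jacobian. An **alternative** is an analytic map $\Phi$ from a ball in $\Omega$ into $\Omega$ such that $\mathcal M\circ\Phi=\mathcal M$. By the chain rule, it is a local diffeomorphism. Write $\Phi(X,v)=(X',v')$, and use primes for quantities evaluated there.

**Proposition 10.** *Under (R1) and (R2), every alternative has $X'=\varphi(X)$, where $\varphi$ is a polynomial map of degree at most two.*

We use the following form of Ax (1971, Theorem 3).

**Lemma 11 (Ax).** *If holomorphic germs $h_1,\dots,h_t$ at a point of $\mathbb C^p$ are linearly independent over $\mathbb Q$ modulo constants, then*
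$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(h_1,\dots,h_t,e^{h_1},\dots,e^{h_t})\ge t+\operatorname{rank}(\partial h),
$$
*where $\partial h$ is their Jacobian matrix.*

**Proof of Proposition 10.** Inside the field of meromorphic germs at a point of the ball, put
$$
\mathbb F=\mathbb C(X,v,e^z),\qquad\mathbb E=\mathbb F(X',v',e^{z'}).
$$
Let $\mathcal R$ be the space of $r\in\mathbb Q^E$ for which $r\cdot z'$ is a rational linear combination of the entries of $z$ plus a constant. Let $q_0$ be the dimension of the rational span of the entries of $z$ modulo constants, and put $q_1=\dim\mathcal R^\perp$. The entries of $z$ and $z'$ together span a space of dimension $q_0+q_1$ modulo constants.

Choose a basis of this space among those entries. Append nonzero constant multiples of the $p$ coordinates $(X,v)$, chosen to preserve rational independence modulo constants. At each step only countably many multipliers are excluded. The enlarged family has Jacobian rank $p$.

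Apply Lemma 11 and then discard the $p$ appended exponentials. The remaining functions lie in $\mathbb E$, so $\operatorname{trdeg}_{\mathbb C}\mathbb E\ge q_0+q_1+p$. Since $\operatorname{trdeg}_{\mathbb C}\mathbb F\le q_0+p$, the derivations of $\mathbb E$ vanishing on $\mathbb F$ satisfy
$$
\dim_{\mathbb E}\operatorname{Der}(\mathbb E/\mathbb F)=\operatorname{trdeg}_{\mathbb F}\mathbb E\ge q_1.\tag{6}
$$

For such a derivation $\delta$, define entrywise
$$
\omega(\delta)=e^{-z'}\delta(e^{z'})-\delta z'\in\mathbb E^E.
$$
If $r\in\mathcal R$, then after multiplying $r$ by a positive integer, both $r\cdot z'$ and $e^{r\cdot z'}$ belong to $\mathbb F$. Hence $r\cdot\omega(\delta)=0$. Thus $\omega$ maps into $\mathcal R^\perp\otimes\mathbb E$, which has dimension $q_1$.

The entries of $\mathcal M(D')=\mathcal M(D)$ lie in $\mathbb F$, so $\delta$ kills them. The chain rule and (4) give
$$
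\omega(\delta)=\theta c\quad\Longrightarrow\quad J_c(D')(\delta X',\delta v',\theta)=0.\tag{7}
$$
If $\omega(\delta)=0$, injectivity of $J(D')$ gives $\delta X'=0$ and $\delta v'=0$. Then $\delta z'=0$ and $\delta(e^{z'})=0$, so $\delta=0$. Therefore $\omega$ is injective, and by (6) it is onto $\mathcal R^\perp\otimes\mathbb E$.

For each $c\in\mathcal R^\perp$, we may now apply (7) with $\theta=1$. All maximal minors of $J_c(\Phi(D))$ vanish identically. Since $\Phi$ has open image, (R2) shows that $c$ is not uneven.

Taking orthogonal complements, $\mathcal R$ contains the difference of the coordinate vectors indexed by $(i;k)$ and $(i;l)$, for all $i$ and all $k,l\in S_*$. Hence
$$
z'_{i;k}-z'_{i;l}=x_i'\cdot(\xi_k-\xi_l)+\text{constant}
$$
is a polynomial of degree at most two in $X$. The vectors $\xi_k-\xi_l$ span $\mathbb R^d$, which proves the proposition. ∎

### B.3 Polynomial alternatives are relabelings

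**Proposition 12.** *Under (R1)–(R3), every alternative satisfies $\Phi(D)\sim D$.*

**Proof.** By Proposition 10, $X'=\varphi(X)$ is independent of $v$ and is defined for all $X\in\mathbb R^{Nd}$. An analytic identity between $X$ and $X'$ that holds on a set of positive measure therefore holds everywhere.

*Step 1: the kernel matrices are similar.* Fix $X$ in the projection of the ball such that (R3) holds. For an open set of $v$, there is $v'$ with $O_\ell v=O'_\ell v'$ for all $\ell$. Hence $O_\ell=O'_\ell T$ for one matrix $T$, which is invertible by (R3). The resolvent identity gives
$$
O_\ell-O_L=(\lambda_L-\lambda_\ell)O_\ell(\mathbb K+\lambda_LI)^{-1}.
$$
Comparing this with its primed version yields
$$
O_\ell(\mathbb K+\lambda_LI)^{-1}=O_\ell T^{-1}(\mathbb K'+\lambda_LI)^{-1}T\qquad(\ell<L).
$$
By (R3) and (3),
$$
\mathbb K'=T\mathbb KT^{-1},\qquad A=A'T.\tag{8}
$$
In particular, $\operatorname{tr}(\mathbb K'^2)=\operatorname{tr}(\mathbb K^2)$ for all $X$.

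*Step 2: each silo moves rigidly.* Call a pair $e=\{i,i'\}$ in one machine an edge, and let $N_e$ be the size of that machine. The trace identity reads
$$
\sum_eN_e^{-2}\exp(-\|x_i'-x_{i'}'\|^2)=\sum_eN_e^{-2}\exp(-\|x_i-x_{i'}\|^2).
$$
The exponents on the right are distinct modulo constants, and both sides have the same number of terms. By (E), the terms are matched by a permutation $\tau$ of the edges. If $\tau e=\{h,h'\}$, then
$$
\|x_i'-x_{i'}'\|^2=\|x_h-x_{h'}\|^2+2\log(N_{\tau e}/N_e).
$$
Taking $x_h=x_{h'}$ gives $N_{\tau e}\ge N_e$. Since $\tau$ is a permutation, equality holds for every edge. The polynomial $x_i'-x_{i'}'$ thus has linear growth and vanishes when $x_h=x_{h'}$. It follows that
$$
x_i'-x_{i'}'=R_e(x_h-x_{h'})\tag{9}
$$
for a constant orthogonal matrix $R_e$.

Sum (9) around a triangle. Every vertex of the three image edges must occur at least twice, so they form a triangle. Hence $\tau$ permutes the triangles. The images of the edges at a vertex $i$ meet pairwise and contain no triangle, so they share a vertex $\pi(i)$. Because machine sizes are preserved, they are all the edges at $\pi(i)$. Thus $\pi$ is a permutation inducing $\tau$, and it maps machines to machines of equal size.

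After relabeling $D'$, we may take $\tau$ to be the identity. Summing (9) around triangles again shows that $R_e$ is the same for all edges of a machine. Therefore
$$
x_i'=R_jx_i+g_j(X)\qquad\text{for }i\text{ in machine }j,
$$
where $g_j$ is a polynomial of degree at most two. In particular, $\mathbb K'=\mathbb K$.

*Step 3: an invariant of each silo.* Let $X_j$ denote the inputs of machine $j$. The matrix $K_j$ has positive entries. Its largest eigenvalue is therefore simple, and its positive unit eigenvector $w$ is analytic in $X_j$, even when inputs coincide. Define the nonzero vector
$$
P(X_j)=(I+\Gamma_j)^{-1}B_j^Tw.
$$
The largest eigenvalue of $K_j/N_j$ is a nonconstant analytic function of $X_j$ alone. For almost every $X$, it is not an eigenvalue of another machine's block. Then (8) shows that $T$ maps $w$, extended by zeros, to a multiple of itself. Consequently,
$$
P(X_j')\text{ is parallel to }P(X_j)\qquad\text{for every }X.\tag{10}
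$$

Fix $j$ and the inputs of the other machines. Write $Y=X_j$ and $Y'=RY+g(Y)$, with the operations applied to each point. Put $b(x)=(K(x,\xi_k))_{k=1}^n$. At a diagonal configuration $Y=(x,\dots,x)$, the vector $\Gamma_jb(x)$ is a nonnegative multiple of $b(x)$. So $P(Y)$ is a positive multiple of $b(x)$.

Number the centers so that $\xi_1,\dots,\xi_{d+1}$ are affinely independent. Near the diagonal, define $\Pi(Y)\in\mathbb R^d$ by
$$
\Pi(Y)\cdot(\xi_k-\xi_1)=\log\frac{P_k(Y)}{P_1(Y)}+\frac{\|\xi_k\|^2-\|\xi_1\|^2}2,\qquad2\le k\le d+1.
$$
This map is analytic and symmetric in the points, and $\Pi(x,\dots,x)=x$. Its derivative on the diagonal is therefore the averaging map. The map $Y\mapsto Y'$ preserves the diagonal, so (10) gives
$$
\Pi(Y')=\Pi(Y)\quad\text{near the diagonal}.\tag{11}
$$
In particular, $g(0)=0$.

*Step 4: $R=I$.* Suppose that $Re\ne e$ for a unit vector $e$, and put $Y_t=(0,\dots,0,te)$. Then $Y_t'$ consists of $N_j-1$ copies of $x'=tg_1+t^2g_2$ and one point $x''=x'+tRe$, for some $g_1,g_2\in\mathbb R^d$. Differentiating (11) at $t=0$ gives
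$$
g_1=(e-Re)/N_j,\qquad0<\|g_1\|\le2/3.
$$

Let $t\to\infty$. The two configurations share the eigenvector $w=(w_1,\dots,w_1,w_*)$. Its eigenvalue $\sigma$ for $K_j$ is at least $N_j-1\ge2$, and
$$
(\sigma-1)w_*=(N_j-1)e^{-t^2/2}w_1.
$$
Thus $w_*=O(e^{-t^2/2})$. It follows that $P(Y_t)$ tends to a positive multiple of $b(0)$, which has no zero entry.

On the other hand, both $x'$ and $x''$ tend to infinity. This is clear if $g_2\ne0$. If $g_2=0$, it follows from $g_1\ne0$ and $\|x''\|\ge t(N_j-2)/N_j$. Hence $\Gamma_j'\to0$ and
$$
P(Y_t')=(I+o(1))W,\qquad W=(N_j-1)w_1b(x')+w_*b(x'').
$$
Let $g_*=g_2$ if $g_2\ne0$, and $g_*=g_1$ otherwise. Since the centers affinely span $\mathbb R^d$, there are $k,l$ with $g_*\cdot\xi_k<g_*\cdot\xi_l$. Then $b_k(x')/b_l(x')\to0$. If $g_2\ne0$, the same holds for $x''$. If $g_2=0$, then $w_*=o(b_l(x'))$, because
$$
b_l(x')=\exp\big(-\|g_1\|^2t^2/2+O(t)\big),\qquad\|g_1\|<1.
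$$
In both cases $W_k/W_l\to0$, so $P_k(Y_t')/\|P(Y_t')\|\to0$. This contradicts (10).

*Step 5: $g=0$.* For $Y$ near zero, the derivative of $x\mapsto\Pi(Y+x)$ is within $1/2$ of the identity on a fixed small ball. This map is thus injective on that ball. Since $R=I$ and $g(0)=0$, equation (11) gives $g(Y)=0$ near zero, and hence everywhere.

We have shown that $X'=X$ after relabeling. Condition (R3) then gives $v'=v$, so $D'\sim D$. ∎

### B.4 Proofs of Theorems 1 and 2 and Corollary 3

Assume (R1), so that $\Omega^c$ is null. Since $\mathcal M$ is locally Lipschitz, $\mathcal M(\Omega^c)$ has zero $p$-dimensional Hausdorff measure. Since $\mathcal M$ is locally bi-Lipschitz on $\Omega$, the set $\mathcal M^{-1}(\mathcal M(\Omega^c))$ is null. Thus, for almost every $D$, the entire fiber of $D$ lies in $\Omega$ and is discrete. This proves Theorem 2(b).

For Theorem 1 and Theorem 2(a), suppose that the undetermined data form a non-null set. Cover the inequivalent pairs in $\Omega\times\Omega$ by countably many open products $\mathcal U\times\mathcal U'\subset\Omega\times\Omega$ containing no equivalent pair. Choose them so that some $p$ coordinates of $\mathcal M$, denoted by $\mathcal M_0$, form an analytic chart on $\mathcal U'$.

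For one such product, the set of $D\in\mathcal U$ with $\mathcal M(D)\in\mathcal M(\mathcal U')$ is non-null. The analytic map
$$
\Phi=(\mathcal M_0|_{\mathcal U'})^{-1}\circ\mathcal M_0
$$
is defined on an open subset of $\mathcal U$ containing that set, and $\mathcal M\circ\Phi=\mathcal M$ on that set. By analyticity, the equality holds on a ball. So $\Phi$ is an alternative with $\Phi(D)\not\sim D$, contradicting Propositions 5 and 12.

For Theorem 2(c), equation (3) writes the path as a vector of $n$ polynomials of degree less than $N$, divided by $\det(\mathbb K+\lambda I)$. The denominator is monic, and its coefficient of $\lambda^{N-1}$ is the constant $\operatorname{tr}\mathbb K=m$. Hence the Jacobian has rank at most
$$
\min\{nL,\ N(n+1)-1\}<p.
$$
An analytic map has constant rank on an open set of full measure. The constant rank theorem gives the assertion.

For Corollary 3, let $D\in\Omega$ be determined, and let $[D]$ be its finite equivalence class. The ratio
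$$
\|\mathcal M(D')-\mathcal M(D)\|_F\big/\operatorname{dist}(D',[D])
$$
is bounded away from zero near $[D]$ by injectivity of the Jacobian, and on the rest of $\mathcal D$ by compactness. The definition of $\widehat D$ gives $\|\mathcal M(\widehat D)-\mathcal M(D)\|_F\le2\|\widetilde{\mathcal M}-\mathcal M(D)\|_F$, which completes the proof. ∎

### B.5 Proof of Theorem 4

Choose $q$ distinct nodes inside each of the $G$ dyadic intervals making up $[\lambda_0,2^G\lambda_0]$. Call them $\tau_1,\dots,\tau_{qG}$ and put
$$
Z(t)=\prod_{\nu}\frac{t-\tau_\nu}{t+\tau_\nu}.
$$
Then $|Z|\le1$ on $[0,\infty)$. Also $|Z(\lambda)|\le3^{-q}$ on $\Lambda$, since each node in the dyadic interval of $\lambda$ contributes a factor of modulus at most $1/3$.

If $\lambda$ is not a node, then $Z(-\lambda)Z(\lambda)=1$. The function $\sigma\mapsto(1-Z(\lambda)Z(\sigma))/(\sigma+\lambda)$ therefore has only simple poles, located at the $-\tau_\nu$, and it vanishes at infinity. Partial fractions give numbers $e_\nu(\lambda)$ with
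$$
\frac1{\sigma+\lambda}=\sum_\nu\frac{e_\nu(\lambda)}{\sigma+\tau_\nu}+Z(\lambda)\frac{Z(\sigma)}{\sigma+\lambda}.
$$
Such an identity is trivial if $\lambda$ is a node. Substituting $\mathbb K$ for $\sigma$ and using (3), we obtain
$$
f^{global}_{D,\lambda}=\sum_\nu e_\nu(\lambda)f^{global}_{D,\tau_\nu}+Z(\lambda)f^{global}_{D^*,\lambda},\tag{12}
$$
where $D^*$ has the same inputs as $D$ and the labels $Z(\mathbb K)y$.

The matrix $Z(\mathbb K)$ is a block diagonal contraction, so each machine's new labels have mean square at most $M^2$. Comparing with the zero function gives
$$
\|f_{D_j^*,\lambda}\|_\infty\le\|f_{D_j^*,\lambda}\|_K\le M/\sqrt\lambda.
$$
The same comparison in (1), followed by averaging, gives $\|f^{global}_{D^*,\lambda}\|_K\le M/\sqrt{\lambda\mu}$.

Finally, map $U$ with $\|U\|_\infty=\eta$ to the averaged coefficients of $(X+U,y)$ at the nodes. This is a continuous map from a sphere of dimension $Nd-1$ into $\mathbb R^{nqG}$, and $nqG\le Nd-1$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm U$. For this pair the sums in (12) agree, and each remainder has norm at most $3^{-q}M/\sqrt{\lambda\mu}$. This proves Theorem 4. ∎
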